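# Differentially Private Personalization Without Publishing the Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

In private model personalization, $n$ users with $m$ examples each solve $d$-dimensional regression problems whose solutions share a $k$-dimensional subspace. Existing algorithms publish a private estimate of that subspace. We ask what user-level privacy costs when the subspace stays on the server, each user receives $q$ predictions, and at most $c$ users pool what they receive.

For Gaussian data at constant signal-to-noise ratio, we show that the minimax excess risk is, up to logarithmic factors,
$$\min\Big\{1,\ \frac km+\frac{dk}{mn}+\frac{dk\cdot\min\{cq,\ cd,\ dk\}}{mn^2\varepsilon^2}\Big\},$$
and we attain it in polynomial time. In particular, for constant $q$ and $\varepsilon$, joint differential privacy is achievable at the non-private rate. This takes about $\sqrt m$ times fewer users than any algorithm that publishes a representation. The main tool is a deterministic filter that gives the output of a multi-step power method small worst-case sensitivity and leaves it unchanged on typical data.

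## 1 Introduction

Jain, Rush, Smith, Song and Thakurta [15] formulated personalization under user-level joint differential privacy (DP). Users who have too little data to learn alone learn a common embedding, and each then fits a small model on top of it. Their algorithms, and the later improvements [19, 20], work in the *billboard* model: the embedding is published, so all of its $dk$ parameters must be protected.

Users may need much less than this. A user may want only her own model, or only her model's predictions on a few inputs, and a server can supply either while keeping the embedding to itself. But the answers all come from one embedding, so users who compare enough of them can reconstruct it. This raises the question we study.

> *How much of the cost of private personalization comes from publishing the representation? Can users be served accurately when there are too few of them for any useful representation to be published?*

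### 1.1 Contributions

**Problem Setting:** We use the Gaussian model of [15, Theorem 1.1], rescaled so that the signal has variance one. An unknown $U\in\mathbb R^{d\times k}$ has orthonormal columns. User $j$ has a *head* $v_j\sim\mathcal N(0,I_k/k)$ and regression vector $\theta_j=Uv_j$. She submits $m$ labeled examples with label-noise variance $\sigma^2$, together with $q$ unlabeled test points $\tilde x_{j1},\dots,\tilde x_{jq}$. She receives predictions $\hat y_{j1},\dots,\hat y_{jq}$. We write $q=\infty$ when she receives a model $\hat\theta_j$ instead.

The combined outputs of any $c$ users must be DP with respect to every other user's input. The setting of [15] is $c=n-1$, $q=\infty$.

**Measure of Accuracy:** We use the excess population risk
$$\mathsf{Risk}=\frac1{nq}\sum_{j,t}\mathbb E\big(\hat y_{jt}-\langle\tilde x_{jt},\theta_j\rangle\big)^2,$$
or $\frac1n\sum_j\mathbb E\|\hat\theta_j-\theta_j\|^2$ when $q=\infty$. Predicting zero has risk one.

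**The Optimal Rate:** The parameters $c$ and $q$ matter only through the *exposure*
$$Q=\min\{cq,\ cd,\ dk\}.$$
Its three terms count the coalition's predictions, the parameters of the coalition's models, and the parameters of the embedding.

**Theorem 1.1** (Informal version of Theorems 4.2 and 5.1). *Let $k\le m\le d$, $k\le d/2$, $\sigma=\Theta(1)$ and $\varepsilon\le1$, and let $\delta$ be a small inverse polynomial. The minimax risk is*
$$\widetilde\Theta\Big(\min\Big\{1,\ \frac km+\frac{dk}{mn}+\frac{dk\,Q}{mn^2\varepsilon^2}\Big\}\Big),$$
*and a polynomial-time algorithm attains it.*

The first two terms are the non-private rate. The table compares the third term with earlier bounds, in our normalization and without logarithms.

| Source | Output | Colluders | Privacy term |
|---|---|---|---|
| Jain et al. [15] | models | all | $d^3k^4/(n^2\varepsilon^2)$ |
| Snedeker et al. [20] | models | all | $d^2k^3/(n^2\varepsilon^2)$ |
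| This paper | models | $c\ge k$ | $d^2k^2/(mn^2\varepsilon^2)$ |
| This paper | models | $c\le k$ | $d^2kc/(mn^2\varepsilon^2)$ |
| This paper | $q\le\min\{d,dk/n\}$ predictions | all | $dkq/(mn\varepsilon^2)$ |

For releasing models under joint DP, the billboard is therefore optimal, and $k$ colluders already cost as much as all of them. For predictions, the billboard is far from optimal under the same privacy definition. For example, take $k=q=\varepsilon=1$, $m=d^{1/2}$ and $n=d^{2/3}$. Our jointly private predictions have risk $\widetilde O(d^{-1/6})$, while every billboard algorithm has risk $\Omega(1)$.

**A Predictor with Small Global Sensitivity:** Let $n_0=dk/m$, the number of users needed for small constant risk without privacy. A typical user moves a typical prediction by about $\sqrt{n_0}/n$. Privacy must also hold when test points and data sets are chosen to magnify one victim's influence, possibly through its effect on other users. We construct an efficient predictor whose sensitivity is $\widetilde O(\sqrt{n_0}/n)$ on *all* inputs. All our upper bounds follow by adding Gaussian noise to it.

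For small constant risk, this uses $\widetilde O(n_0+\sqrt{n_0Q}/\varepsilon)$ users. Subsample-and-aggregate with composition uses $\widetilde O(n_0\sqrt Q/\varepsilon)$.

### 1.2 Related Work

**Shared Representations:** Non-private rates and spectral estimators are studied in [22, 17, 6]. Shen et al. [19] and Snedeker et al. [20] improve the private algorithms of [15] within the billboard model. Cai, Xia and Zha [8] obtain rates for private PCA that are analogous to our case $Q=dk$. Their sensitivity bound holds with high probability when a sample is replaced by an independent copy, whereas ours is worst-case. Our underlying estimator is the streaming power method (see [14]).

**Threat Models:** The closest work is that of Aliakbarpour et al. [1]. They separate the billboard model, joint DP, and privacy against one user, using problems built around estimating one coordinate of a mean. The dependence on the number of values an adversary sees is already visible in their bounds. There, each value is an average and automatically has small sensitivity. Here, achieving small sensitivity is the main difficulty. Dwork and Feldman [12] introduced private prediction for a single task. We know of no earlier analysis of bounded collusion or prediction-only access in the model of [15].

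**Stabilizing a Statistic:** Generic methods can make a function insensitive while preserving it on well-behaved data [10, 16], but they evaluate it on superpolynomially many subsets. Efficient methods are known for particular classes, such as functionals of convex M-estimators [2] and monotone statistics [4]. We borrow the idea of downweighting records with unusual local statistics from [18, 9, 24]. Our update rule is a smoothed form of the classical vertex-cover step that charges both ends of an edge [3]. What we add is a way to apply such steps to a polynomial of logarithmic degree while losing only logarithmic factors.

Our lower bound is a fingerprinting argument [5] in its score-attack form [7].

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\Pi=UU^\top$, $\Pi^\perp=I-\Pi$ and $u_+=\max\{u,0\}$, and $\mathsf{clip}(u;\tau)$ is the projection of $u$ onto $[-\tau,\tau]$. Tildes in asymptotic notation hide powers of $\log(nd/\delta)$, and $\gtrsim$ hides absolute constants. Running time counts arithmetic operations on reals.

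## 2 Background on Privacy

Random variables $Z,Z'$ are $(\varepsilon,\delta)$-*indistinguishable* if $\Pr[Z\in E]\le e^\varepsilon\Pr[Z'\in E]+\delta$ for all events $E$, and the same holds with $Z,Z'$ exchanged.

**Definition 2.1** (Privacy against $c$ colluders). *An algorithm with outputs $A_1,\dots,A_n$ is $(\varepsilon,\delta)$-DP against $c$ colluders if the following holds for every set $S$ of at most $c$ users and every $i\notin S$. On any two inputs that differ only in user $i$'s examples and test points, the two versions of $(A_j)_{j\in S}$ are $(\varepsilon,\delta)$-indistinguishable.*

The case $c=n-1$ is joint DP, and $c=1$ is the 1-out-of-$n$ privacy of [1]. No distributional assumption enters the definition.

**Billboard model:** A billboard algorithm publishes one DP message computed from the training sets. Each user then predicts from that message and her own input. Such an algorithm is jointly private however many test points it is used on.

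**Gaussian mechanism:** Suppose each of $N$ real values changes by at most $\Delta$ when one user's input is replaced. For $\varepsilon\le1$, adding independent $\mathcal N(0,\nu_N^2)$ noise to each value is $(\varepsilon,\delta)$-DP [13, Theorem A.1], where
$$\nu_N=2\Delta\sqrt{N\log(2/\delta)}/\varepsilon.\tag{1}$$

## 3 Stabilizing the Power Method

This section is deterministic. Let $V$ be an index set divided into layers
$$V_0=\{0\},\quad V_1,\dots,V_T,\quad V_{T+1}=\{\infty\}.$$
Each $a\in V$ has a layer $\ell(a)$ and an arbitrary vector $z_a\in\mathbb R^d$. We call the members of $V_1,\dots,V_T$ *helpers*.

A *pair* $ab$ always has $\ell(a)<\ell(b)$, and its *length* is $|ab|=\ell(b)-\ell(a)$. Every pair other than $0\infty$ contains a helper. Given a scale $\mu>0$ and helper weights $p_i\in[0,1]$, define
$$M_\ell(p)=\mu\sum_{i\in V_\ell}p_iz_iz_i^\top,\qquad G_{ab}(p)=z_b^\top M_{\ell(b)-1}(p)\cdots M_{\ell(a)+1}(p)\,z_a.$$
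We want to release $G_{0\infty}(\mathbf 1)$, which applies $T$ power steps to $z_0$ and takes the inner product with $z_\infty$.

The influence of a helper $j$ is
$$\frac{\partial G_{ab}}{\partial p_j}=\mu\,G_{aj}G_{jb}\quad\text{if }\ell(a)<\ell(j)<\ell(b),\tag{2}$$
and it is zero otherwise. So bounds on short pairs control the sensitivity of longer ones. We fix positive thresholds $\tau_1,\dots,\tau_{T+1}$ and a number $\kappa$ such that
$$\mu\,\tau_u\tau_v\le\kappa\,\tau_{u+v}\qquad(u,v\ge1,\ u+v\le T+1).\tag{3}$$

The algorithm checks pairs against the thresholds in order of length. A violation does not reveal which member is responsible, so the pair's helpers share a penalty. Penalties reduce the helpers' weights, and a large total penalty shrinks the output to zero.

Let $L\ge2$ be an integer with $2^{L-1}\ge|V|^2$, and set
$$K=4T+4,\qquad H=\frac1{4LK^2\kappa},\qquad \gamma_s=2(T+1-s)+1.$$
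Penalties are computed with the function
$$\varphi(u)=\begin{cases}0,&u\le0,\\ u^L/L,&0\le u\le1,\\ u-1+1/L,&u\ge1.\end{cases}$$

**Algorithm 1** $\mathcal A_{\mathsf{Chain}}$: Filtered power method

1. Set $h_i\leftarrow0$ for every helper $i$. Write $h(ab)=h_a+h_b$, where $h_0=h_\infty=0$ always.
2. For $s=1,\dots,T$, perform the following *sweep*.
   - Set $p\leftarrow(\mathbf 1-h)_+$.
   - For every pair of length $s$, compute $r_{ab}=\min\{|G_{ab}(p)|/\tau_s-1,\ \gamma_s\}$.
   - Visit these pairs in a fixed order. At $ab$, compute $\varphi(r_{ab}-h(ab))$ with the current $h$. Split this amount equally among the one or two helpers in the pair, and add it to their penalties.
3. Output $F=\mathsf{clip}\big(G_{0\infty}((\mathbf 1-h)_+);\tau_{T+1}\big)\cdot\big(1-\|h\|_1/H\big)_+$.

**Theorem 3.1** (Sensitivity guarantee). *Assume (3). Algorithm 1 runs in time $\mathrm{poly}(|V|,d,L)$ and has the following properties on every input.*

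1. *$|F|\le\tau_{T+1}$.*
2. *If $|G_{ab}(\mathbf 1)|\le\tau_{|ab|}$ for all pairs, then $F=G_{0\infty}(\mathbf 1)$.*
3. *Replacing one helper's vector arbitrarily changes $F$ by at most $16K^3L\kappa\,\tau_{T+1}$.*

The proof is in Appendix A. We will take $T\approx\log_2 d$, so losing a constant factor in each sweep would cost a power of $d$. Two features prevent this. Splitting penalties equally makes every update nonexpansive in $\ell_1$. Also, $\varphi'$ is essentially at most $2L\varphi$, so the effect of perturbing the $r_{ab}$ scales with the total penalty and not with the number of pairs.

## 4 Instantiating Algorithm $\mathcal A_{\mathsf{Chain}}$ with Linear Regression

**Assumption 4.1** (Data generation). *Heads are drawn from $\mathcal N(0,I_k/k)$. Training features $x_{jt}$ and test points $\tilde x_{jt}$ are drawn from $\mathcal N(0,I_d)$. Labels are $y_{jt}=\langle x_{jt},Uv_j\rangle+\sigma e_{jt}$ with $e_{jt}\sim\mathcal N(0,1)$. All draws are independent. The parameters satisfy $k\le m\le d$, $k\le d/2$, $0\le\sigma\le1$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $1\le c\le n-1$.*

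**Theorem 4.2** (Upper bound on excess risk). *For every $c$ and every $q\le\infty$, there is a polynomial-time algorithm that is $(\varepsilon,\delta)$-DP against $c$ colluders on all inputs. Under Assumption 4.1, for every $U$, it satisfies*
$$\mathsf{Risk}=\widetilde O\Big(\min\Big\{1,\ \frac km+\frac{dk}{mn}+\frac{dk\,Q}{mn^2\varepsilon^2}\Big\}\Big).$$
*When $Q=dk$, it can be taken to be a billboard algorithm.*

Section 4.1 builds the predictor and Section 4.2 adds noise to it. The proofs are in Appendix B.

### 4.1 The Stable Predictor

Summarize user $j$'s examples by $z_j=\frac1m\sum_{t}y_{jt}x_{jt}$. Divide the users into two fixed halves, each of which supplies the helpers for the other. Set
$$L=\lceil20\log(nd)\rceil,\quad T=\lceil\log_2d\rceil,\quad n'=\lfloor n/(2T)\rfloor,\quad \zeta=2eL^{3/2},\quad \omega=\sqrt{d/m},$$
and form $T$ fixed disjoint layers of $n'$ helpers in each half. Let
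$$\mu=\frac k{n'},\qquad \tau_s=\frac{3\zeta^2(1+2^{-s}\omega)}{\sqrt k},\qquad \kappa=\frac{6\zeta^2\sqrt{dk/m}}{n'}.$$
Define $\mathsf P(x,w)=\sqrt k\,F$, where $F$ is the output of Algorithm 1 on the helpers' summaries with $z_0=w$ and $z_\infty=x/\sqrt k$.

We may assume that
$$n'\ge1\quad\text{and}\quad\alpha:=\frac{3k}m+\eta\le\frac1{8T},\qquad\text{where }\eta:=300L^3\sqrt{\frac{dk}{mn'}}.\tag{4}$$
Otherwise $k/m+dk/(mn)=\widetilde\Omega(1)$, and predicting zero proves Theorem 4.2.

**Lemma 4.3** (Sensitivity). *For all $x$, $w$ and all data, replacing one helper's input changes $\mathsf P(x,w)$ by at most*
$$\Delta:=96K^3L\zeta^2\kappa=\widetilde O\big(\sqrt{dk/m}\,/\,n\big).$$

**Lemma 4.4** (Accuracy). *Suppose Assumption 4.1 and (4) hold. Let $x$ be either $\mathcal N(0,I_d)$ or uniform on the sphere of radius $\sqrt d$. Let $w$ be either a user's summary or $\mathcal N(0,I_d/k)$. If $x$, $w$ and the helpers' data are independent, then*
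$$\mathbb E\big(\mathsf P(x,w)-\langle x,\Pi w\rangle\big)^2=\widetilde O\Big(\frac km+\frac{dk}{mn}\Big).$$

### 4.2 Releasing Predictions, Models, or an Embedding

Let $o_1,\dots,o_d$ be a public, uniformly random orthonormal basis. Using fresh noise with $\nu_N$ from (1), define
$$\mathsf{Vec}_N(w)=\frac1{\sqrt d}\sum_{a=1}^d o_a\Big(\mathsf P(\sqrt d\,o_a,w)+\mathcal N(0,\nu_N^2)\Big).$$

**Algorithm 2** $\mathcal A_{\mathsf{Serve}}$: Use a case that attains the minimum defining $Q$. User $j$ is always served by helpers from the other half.

1. *Predictions ($Q=cq$).* Send user $j$ the values $\hat y_{jt}=\mathsf P(\tilde x_{jt},z_j)+\mathcal N(0,\nu_{cq}^2)$.
2. *Models ($Q=cd$).* Send user $j$ the vector $\hat\theta_j=\mathsf{Vec}_{cd}(z_j)$.
3. *Embedding ($Q=dk$).* Let $k'=16kL$ and draw public $w_1,\dots,w_{k'}\sim\mathcal N(0,I_d/k)$. For each half, publish $\mathsf{Vec}_{dk'}(w_1),\dots,\mathsf{Vec}_{dk'}(w_{k'})$. User $j$ obtains $\hat\theta_j$ by projecting $z_j$ onto the span of the vectors computed from the other half.

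In cases 2 and 3 with finite $q$, the predictions are $\langle\tilde x_{jt},\hat\theta_j\rangle$.

## 5 A Matching Lower Bound

**Theorem 5.1** (Lower bound on excess risk). *Let Assumption 4.1 hold with $\sigma>0$ and $\delta\le\sigma^2/(384^2mn^2)$. Every algorithm that is $(\varepsilon,\delta)$-DP against $c$ colluders satisfies*
$$\sup_U\mathsf{Risk}\ \gtrsim\ \sigma^2\min\Big\{1,\ \frac km+\frac{dk}{mn}+\frac{dk\,Q}{mn^2\varepsilon^2\log^2(2d)}\Big\}.$$

The proof is in Appendix C. It shows that accurate predictions must correlate with the users' label noise. A user's own data can supply only a small part of this correlation, and privacy limits the part supplied by everyone else.

**Comparison to billboard algorithms:** A billboard algorithm can be applied to $\lceil d/q\rceil$ independent blocks of test points without changing its risk or privacy. For $n>k$, Theorem 5.1 therefore applies to it with $Q=dk$, whatever $q$ is. At $\sigma=\Theta(1)$, it needs $\widetilde\Omega(dk/(\varepsilon\sqrt m))$ users to reach a small constant risk. By Theorem 4.2, jointly private predictions need only $\widetilde O(dkq/(m\varepsilon^2))$ users, provided $m/k$ is at least a suitable polylogarithm.

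## 6 Conclusion

The cost of privacy in personalization is set by the exposure $\min\{cq,cd,dk\}$. Publishing the embedding always incurs the largest possible exposure. A server that keeps the embedding can attain the optimal rate at every smaller exposure, in polynomial time.

**Limitations and Future Directions:** Our upper and lower bounds differ by a factor of $\sigma^2$, so the rate as $\sigma\to0$ is not settled here. The accuracy analysis uses isotropic Gaussian heads, whereas [15, Theorem 4.2] allows general incoherent ones. We have not optimized the logarithmic factors, which are large. Finally, the filter compares pairs of users and so needs a trusted server or general secure computation. We do not know whether secure summation suffices.

## A Missing Proofs from Section 3

The running time and part 1 of Theorem 3.1 are immediate. Under the hypothesis of part 2, induction on the sweeps shows that every $r_{ab}\le0$ and that $h$ stays zero, which gives the claim. It remains to prove part 3.

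We use three properties of $\varphi$:
$$\varphi(u)\ge(u-1)_+,\qquad0\le\varphi'\le1,\qquad\varphi'\le2L\varphi+2^{1-L}.\tag{5}$$
The last one follows by considering $u\le\frac12$, $\frac12\le u\le1$ and $u\ge1$ separately.

Consider running the algorithm from an arbitrary initial penalty vector $h^0\ge0$. Let $h^s$ be the penalties after sweep $s$, and let $p^s=(\mathbf 1-h^s)_+$. Penalties only increase, and sweep $s$ uses the weights $p^{s-1}$. For $1\le s\le T+1$, define the box
$$\mathcal P_s=\{p:\ p^T\le p\le p^{s-1}\}.$$
These boxes shrink as $s$ grows. Call a pair of length $s\le T$ *cleared* if $h^s(ab)<\gamma_s-1$.

**Lemma A.1.** *Suppose $\|h^T\|_1\le H$. Let $ab$ be a pair of length $s\le T+1$, and let $p\in\mathcal P_s$.*

*(a) If $h^{s-1}(ab)<\gamma_s$ and $j$ is a helper with $h_j^{s-1}\le1$, then $|\partial G_{ab}(p)/\partial p_j|\le K^2\kappa\tau_s$.*

*(b) If $s\le T$ and $ab$ is cleared, then $|G_{ab}(p)|\le K\tau_s$.*

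*Proof.* We use induction on $s$, proving (a) before (b).

(a) The derivative is zero unless $j$'s layer lies strictly between those of $a$ and $b$. This covers $s=1$. Otherwise let $u=|aj|\le s-1$. Then
$$h^u(aj)\le h_a^{s-1}+h_j^{s-1}<\gamma_s+1\le\gamma_u-1,$$
so $aj$ is cleared. The same argument shows that $jb$ is cleared. Since $\mathcal P_s\subseteq\mathcal P_u\cap\mathcal P_{s-u}$, part (b) applies to both pairs. By (2) and (3), the derivative has absolute value at most $\mu K^2\tau_u\tau_{s-u}\le K^2\kappa\tau_s$.

(b) By (5), we have $h(ab)\ge r_{ab}-1$ right after $ab$ is visited. Since $ab$ is cleared, this gives $r_{ab}<\gamma_s$. Hence
$$|G_{ab}(p^{s-1})|\le(\gamma_s+1)\tau_s\le K\tau_s/2.$$
The segment from $p^{s-1}$ to $p$ lies in $\mathcal P_s$ and has $\ell_1$-length at most $H$. Only coordinates with $h_j^{s-1}<1$ move along it. Also $h^{s-1}(ab)\le h^s(ab)<\gamma_s$. By (a), $G_{ab}$ changes along the segment by at most $HK^2\kappa\tau_s\le\tau_s$, which proves (b). ∎

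**Proof of Theorem 3.1, part 3.** Write $\tau=\tau_{T+1}$. If $H<1$, the change in $F$ is at most $2\tau\le2\tau/H=8LK^2\kappa\tau$, and we are done. So assume $H\ge1$.

*Removing a helper gradually.* Fix a helper $i$. For $t\in[0,\gamma_1]$, let $F(t)$ be the output when the algorithm starts with $h_i^0=t$ and all other penalties zero. Then $F(0)=F$.

When $t=\gamma_1$, helper $i$ has weight zero throughout. Every pair containing $i$ has $h(ab)\ge\gamma_1\ge r_{ab}$ and so adds no penalty. Thus $F(\gamma_1)$ does not depend on $z_i$.

Every quantity in the run is a continuous, piecewise polynomial function of $t$ with finitely many pieces. Fix a $t$ that is not a breakpoint, and let dots denote derivatives in $t$. If $\|h^T\|_1>H$, then $\dot F=0$. So suppose $\|h^T\|_1\le H$.

*One update.* Consider the visit to $ab$ in sweep $s$, and let $E$ be the set of helpers in this pair. The update acts on derivatives by
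$$\dot h\ \mapsto\ \Big(I-\frac{\varphi'}{|E|}\mathbf 1_E\mathbf 1_E^\top\Big)\dot h+\frac{\varphi'\,\dot r_{ab}}{|E|}\mathbf 1_E,$$
where $\varphi'$ is evaluated at $r_{ab}-h(ab)$. Since $|E|\le2$ and $0\le\varphi'\le1$, every column of the matrix has absolute sum at most one. Hence $\|\dot h\|_1$ increases by at most $\varphi'|\dot r_{ab}|$.

If $\varphi'>0$, then $h^{s-1}(ab)\le h(ab)<r_{ab}\le\gamma_s$, so Lemma A.1(a) applies. We have $|\dot p_j^{s-1}|\le|\dot h_j^{s-1}|$ for all $j$, and $\dot p_j^{s-1}=0$ when $h_j^{s-1}>1$. The chain rule therefore gives
$$|\dot r_{ab}|\le K^2\kappa\,\|\dot h^{s-1}\|_1.$$

*All updates.* Summing over sweep $s$,
$$\|\dot h^s\|_1\le\Big(1+K^2\kappa\sum_{\text{sweep }s}\varphi'\Big)\|\dot h^{s-1}\|_1.$$
Over all sweeps, the values of $\varphi$ sum to at most $\|h^T\|_1\le H$, and there are at most $|V|^2$ updates. By (5), the values of $\varphi'$ sum to at most $2LH+1$. Since $\|\dot h^0\|_1=1$,
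$$\|\dot h^T\|_1\le\exp\big(K^2\kappa(2LH+1)\big)\le e.$$

*The output.* Lemma A.1(a) applies to the pair $0\infty$ because $h(0\infty)=0<\gamma_{T+1}$. By the product rule,
$$|\dot F|\le eK^2\kappa\tau+e\tau/H\le4\tau/H.$$
Therefore $|F(0)-F(\gamma_1)|\le4\gamma_1\tau/H$. Two inputs that differ only in $z_i$ have the same $F(\gamma_1)$. Their outputs thus differ by at most $8\gamma_1\tau/H\le16K^3L\kappa\tau$. ∎

## B Missing Proofs from Section 4

We use two standard facts.

**Gaussian hypercontractivity** [21, Chapter 5]. Let $X$ be a polynomial of degree at most $r$ in independent Gaussians. Then $\|X\|_{L^p}\le(p-1)^{r/2}\|X\|_{L^2}$ for $p\ge2$. Minkowski's inequality in $L^{p/2}$ extends this to vector-valued $X$. Markov's inequality with $p=L$ then gives
$$\Pr\big[\|X\|>eL^{r/2}\|X\|_{L^2}\big]\le e^{-L}.\tag{6}$$

**Gaussian singular values** [11, Theorem II.13]. For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the events $s_{\min}<\sqrt b-\sqrt a-t$ and $s_{\max}>\sqrt b+\sqrt a+t$ has probability at most $e^{-t^2/2}$.

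### B.1 Proof of Lemma 4.3

For $u,v\ge1$ and $\omega\ge1$,
$$(1+2^{-u}\omega)(1+2^{-v}\omega)\le1+\omega+2^{-u-v}\omega^2\le2\omega(1+2^{-u-v}\omega).$$
So (3) holds with the constant $6\mu\zeta^2\omega/\sqrt k$, which equals $\kappa$. Since $2^T\ge d$, we also have $\sqrt k\,\tau_{T+1}\le6\zeta^2$. Theorem 3.1 now gives the lemma, as well as the bound $|\mathsf P|\le6\zeta^2$. ∎

### B.2 Proof of Lemma 4.4

A summary $z$ is a polynomial of degree at most three in Gaussians. Given $\theta$, its mean is $\theta$ and its covariance is $\big((\|\theta\|^2+\sigma^2)I+\theta\theta^\top\big)/m$. Writing $\Sigma=\mathbb Ezz^\top$, we obtain
$$k\Sigma=(1+\beta_1)\Pi+\beta_2\Pi^\perp,\qquad\mathbb E(z-\theta)(z-\theta)^\top\preceq\frac3mI,\tag{7}$$
where $0\le\beta_1\le3k/m$ and $0\le\beta_2\le2k/m$. In particular, $\|\Sigma\|\le4/k$, $\mathbb E\|\Pi z\|^2\le4$ and $\mathbb E\|\Pi^\perp z\|^2\le2\omega^2$.

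**Lemma B.1** (Power steps). *Fix $b_0$ with $\|\Pi b_0\|\le\zeta$ and $\|\Pi^\perp b_0\|\le\zeta\sqrt{d/k}$. Obtain $b_1,b_2,\dots$ by applying at most $T$ distinct matrices $M_\ell(\mathbf 1)$ in a fixed order. With probability at least $1-2Te^{-L}$, every iterate satisfies*
$$\|\Pi(b_s-b_0)\|\le4\alpha\zeta s,\qquad\|\Pi^\perp b_s\|\le2^{-s}\|\Pi^\perp b_0\|+4\alpha\zeta.$$
*On this event, $\|b_s\|\le2\zeta+2^{-s}\|\Pi^\perp b_0\|$.*

*Proof.* Let $M=M_\ell(\mathbf 1)$, so that $\mathbb EM=k\Sigma$. Fix a vector $b$ and $P\in\{\Pi,\Pi^\perp\}$. Independence of the helpers, Cauchy–Schwarz, and hypercontractivity with $p=4$ give
$$\mathbb E\|P(M-k\Sigma)b\|^2\le\frac{k^2}{n'}\,\mathbb E\big[\|Pz\|^2\langle z,b\rangle^2\big]\le\frac{3^6k^2}{n'}\,\mathbb E\|Pz\|^2\cdot b^\top\Sigma b.$$
Let $\lambda=\|\Pi b\|+\sqrt{k/m}\,\|\Pi^\perp b\|$. By (7), $b^\top\Sigma b\le4\lambda^2/k$. Applying (6) with $r=6$, with probability at least $1-2e^{-L}$ we have
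$$\|\Pi(M-k\Sigma)b\|\le\eta\lambda\sqrt{m/d},\qquad\|\Pi^\perp(M-k\Sigma)b\|\le\eta\lambda.$$
Together with (7) and $k\le m\le d$, these imply
$$\|\Pi(Mb-b)\|\le\alpha\|\Pi b\|+\alpha\sqrt{k/d}\,\|\Pi^\perp b\|,\qquad\|\Pi^\perp Mb\|\le\alpha\|\Pi^\perp b\|+\alpha\|\Pi b\|.$$

Apply this to $b=b_{s-1}$, which is independent of the next layer. The induction hypothesis and $4\alpha T\le\frac12$ give $\|\Pi b\|\le2\zeta$ and $\sqrt{k/d}\,\|\Pi^\perp b\|\le2\zeta$. So the $\Pi$-component moves by at most $4\alpha\zeta$, and $\|\Pi^\perp b_s\|\le\frac12\|\Pi^\perp b_{s-1}\|+2\alpha\zeta$. This completes the induction. The last claim follows from $4\alpha(T+1)\le1$. ∎

We now show that the filter is inactive with high probability. By (6), outside an event of probability $O(ne^{-L})$, every helper satisfies $\|\Pi z_i\|\le\zeta$ and $\|\Pi^\perp z_i\|\le\zeta\omega$, and $w$ satisfies the hypothesis of Lemma B.1. The helpers satisfy that hypothesis too, since $\omega\le\sqrt{d/k}$.

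Moreover, for every $a\in V$ and every fixed vector $b$,
$$\Pr\big[|\langle z_a,b\rangle|>\zeta\|b\|/\sqrt k\big]\le e^{-L}.\tag{8}$$
For summaries and Gaussian vectors, this follows from (6). For the spherical $x$, the moments of $\langle x,b\rangle$ of order at least two are at most the Gaussian ones, so the same bound holds.

Take a pair of length $s\le T$. Start from a helper in the pair and apply the $s-1$ intervening matrices. They are symmetric, so we may start from either end. By Lemma B.1, the resulting vector has norm at most $2\zeta(1+2^{-s}\omega)$. The other member of the pair is independent of this vector, so (8) gives $|G_{ab}(\mathbf 1)|\le\tau_s$.

For the pair $0\infty$, start from $b_0=w$. Then $\|b_T\|\le3\zeta$, and (8) gives $|G_{0\infty}(\mathbf 1)|\le\tau_{T+1}$.

When all these bounds hold, Theorem 3.1 gives $\mathsf P(x,w)=\langle x,b_T\rangle$. One more application of (8), with Lemma B.1, yields
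$$|\mathsf P(x,w)-\langle x,\Pi w\rangle|\le\zeta\|b_T-\Pi w\|\le\zeta^2\big(8\alpha T+d^{-1/2}\big).$$
Since $1/d\le k/m\le1$, the square of the right side is $\widetilde O(k/m+dk/(mn))$.

The total failure probability is $O(Tn^2e^{-L})=O(d^{-10})$. We have $|\mathsf P|\le6\zeta^2$ and $\mathbb E\langle x,\Pi w\rangle^4=O(1)$. By Cauchy–Schwarz, the failure event contributes $\widetilde O(d^{-5})$ to the mean squared error. ∎

### B.3 Proof of Theorem 4.2

*Privacy.* Fix $i\notin S$. In case 1 the coalition's view is a function of at most $cq$ noisy values of $\mathsf P$, and in case 2 of at most $cd$. User $i$ enters these values only as a helper. In case 3, user $i$ affects at most $dk'$ of the published values. In each case, Lemma 4.3 and (1) give privacy.

*Accuracy.* Let $\xi_N$ be the bound of Lemma 4.4 plus $\nu_N^2$, so that
$$\xi_N=\widetilde O\Big(\frac km+\frac{dk}{mn}+\frac{dk\,N}{mn^2\varepsilon^2}\Big).$$
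By (7), $\mathbb E\|\Pi z_j-\theta_j\|^2\le3k/m$. Hence case 1 has risk at most $2\xi_{cq}+6k/m$.

The quantity $\|\mathsf{Vec}_N(w)-\Pi w\|^2$ is the average of the $d$ squared errors of the noisy values, so its expectation is at most $\xi_N$. Hence case 2 has risk at most $2\xi_{cd}+6k/m$.

In case 3, let $W=[w_1|\cdots|w_{k'}]$. Let $B$ be the matrix of published vectors that user $j$ uses, and let $P$ project onto its column span. Since $P$ is independent of user $j$, (7) gives
$$\mathbb E\|Pz_j-\theta_j\|^2\le\frac{3k'}m+\frac1k\,\mathbb E\|(I-P)U\|_F^2.$$
The $k\times k'$ matrix $U^\top W$ has independent $\mathcal N(0,1/k)$ entries. With probability at least $1-e^{-L}$, its least singular value is at least $(\sqrt{k'}-\sqrt k-\sqrt{2L})/\sqrt k\ge1$. On that event, using $(I-P)B=0$,
$$\|(I-P)U\|_F\le\|(I-P)UU^\top W\|_F\le\|\Pi W-B\|_F.$$
In all cases $\|(I-P)U\|_F^2\le k$. So the risk is at most $3k'/m+16L\,\xi_{dk'}+e^{-L}$, which has the required order.

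If the resulting bound exceeds one, we predict zero instead. ∎

## C Missing Proofs from Section 5

We may take $q$ finite, because a model can be evaluated on $d$ fresh test points without changing $Q$ or the risk. Draw $U$ uniformly among matrices with orthonormal columns, and let $R$ be the risk averaged over $U$. It suffices to bound $R$ from below. We may assume $R\le\sigma^2/768$, since otherwise the theorem holds.

Index the predictions by $r=(j,t)$. Write $j(r)=j$, $x_r=\tilde x_{jt}$ and $y_r^*=\langle x_r,Uv_j\rangle$. Then $\mathbb E(y_r^*)^2=1$ and $\mathbb E(y_r^*)^4\le9$.

For the analysis, replace $\hat y_r$ by $\mathsf{clip}(\hat y_r;\|x_r\|\|v_j\|)$, which cannot increase its error. Set $\mathrm{err}_r=\hat y_r-y_r^*$, so that $|\mathrm{err}_r|\le2\|x_r\|\|v_j\|$.

Define the scores
$$g_i=\frac1{\sigma^2}\sum_{t=1}^m\big(y_{it}-\langle x_{it},Uv_i\rangle\big)x_{it}=\frac1\sigma\sum_{t=1}^me_{it}x_{it},\qquad s_{ir}=\langle g_i,\Pi^\perp x_r\rangle\langle v_i,v_{j(r)}\rangle.$$
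The $g_i$ have mean zero and covariance $(m/\sigma^2)I$. They are independent of each other, of $U$, and of the collection $\mathcal H$ of all heads and test points.

**Lemma C.1** (Fingerprinting identity). *For every $r$,*
$$\mathbb E\Big[\mathrm{err}_r\sum_is_{ir}\ \Big|\ \mathcal H\Big]=(d-k)\,\mathbb E[\hat y_ry_r^*\mid\mathcal H].$$

*Proof.* Condition on $\mathcal H$ and on the training features. Let $j=j(r)$ and $\bar v=v_j/\|v_j\|$. Write $U=u\bar v^\top+U'$ with $u=U\bar v$, and condition on $U'$ as well.

Then $u$ is uniform on the unit sphere of $\mathrm{range}(U')^\perp$. This sphere has dimension $d-k$, and its tangent space at $u$ is $\mathrm{range}(\Pi^\perp)$.

Let $\psi(u)=\mathbb E[\hat y_r\mid u]$. The labels are Gaussian with means affine in $u$, and $\hat y_r$ is bounded. So $\psi$ extends to a smooth function on $\mathbb R^d$, with
$$\nabla\psi(u)=\mathbb E\Big[\hat y_r\sum_i\langle v_i,\bar v\rangle g_i\ \Big|\ u\Big].$$
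On the sphere, the function $u\mapsto\langle u,x_r\rangle$ has gradient $\Pi^\perp x_r$ and Laplacian $-(d-k)\langle u,x_r\rangle$. Integration by parts gives
$$\mathbb E\langle\nabla\psi,\Pi^\perp x_r\rangle=(d-k)\,\mathbb E\big[\psi(u)\langle u,x_r\rangle\big].$$
Multiply by $\|v_j\|$, average over $U'$ and the features, and use $\mathbb E[y_r^*s_{ir}\mid\mathcal H]=0$. ∎

**Lemma C.2** (Standard consequence of privacy). *Let $Z,Z'$ be $(\varepsilon,\delta)$-indistinguishable real random variables with $\varepsilon\le1$. Suppose $\mathbb EZ'=0$ and both have $L^2$ norm at most $\Lambda$. Then $\mathbb EZ\le2\varepsilon\|Z'\|_{L^2}+4\sqrt\delta\,\Lambda$.*

*Proof.* Integrate the tail probabilities, using indistinguishability up to $t=\Lambda/\sqrt\delta$ and Chebyshev's inequality beyond it. Since $\delta t+\Lambda^2/t=2\sqrt\delta\Lambda$, this gives
$$\mathbb EZ_+\le e^\varepsilon\,\mathbb EZ'_++2\sqrt\delta\Lambda,\qquad\mathbb E(-Z)_+\ge e^{-\varepsilon}\,\mathbb E(-Z')_+-2\sqrt\delta\Lambda.$$
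Subtract, and use $\mathbb EZ'_+=\mathbb E(-Z')_+=\frac12\mathbb E|Z'|$ and $\sinh\varepsilon\le2\varepsilon$. ∎

**Proof of Theorem 5.1.** We establish the three terms separately.

*The term $k/m$.* Reveal $U$ to the algorithm. The posterior of $v_j$ is then Gaussian with precision matrix
$$J=kI+\sigma^{-2}\sum_tU^\top x_{jt}x_{jt}^\top U.$$
By Jensen's inequality, every prediction has mean squared error at least
$$\mathbb E\operatorname{tr}J^{-1}\ge\frac{k^2}{\mathbb E\operatorname{tr}J}=\frac k{k+m/\sigma^2}\ge\frac{\sigma^2k}{2m}.$$

*The term $dk/(mn)$.* Choose $r$ with $\mathbb E\,\mathrm{err}_r^2\le R$. Then $\mathbb E\hat y_ry_r^*\ge1-\sqrt R\ge\frac34$. Also,
$$\mathbb E\Big(\sum_is_{ir}\Big)^2\le\frac{md}{\sigma^2}\Big(\frac nk+2\Big).$$
Lemma C.1, Cauchy–Schwarz and $d-k\ge d/2$ give
$$R\gtrsim\frac{\sigma^2d}{m(n/k+2)}\gtrsim\sigma^2\min\Big\{1,\frac{dk}{mn}\Big\}.$$

*The privacy term.* We proceed in four steps.

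**Step 1: choosing the coalition.** Let $q'=\min\{q,d\}$, $c'=\min\{c,\lfloor dk/q'\rfloor\}$ and $N=c'q'$. Then $Q/2\le N\le dk$. By averaging, there is a set $S$ of $c'$ users, with $q'$ predictions chosen for each, such that $\sum_r\mathbb E\,\mathrm{err}_r^2\le NR$. From now on, $r$ ranges over these $N$ predictions.

Let $\Phi$ be the $N\times dk$ matrix with rows $x_r\otimes v_{j(r)}$. Given the heads, $\Phi$ is a linear combination of fixed matrices with independent standard Gaussian coefficients. For such a matrix, integrating the tail bound of [23, Theorem 4.1.1] gives
$$\mathbb E\|\Phi\|^2\le2\chi\big(1+\log(N+dk)\big),\qquad\chi=\max\big\{\|\mathbb E\Phi\Phi^\top\|,\|\mathbb E\Phi^\top\Phi\|\big\},$$
where these expectations are conditional on the heads. In our case,
$$\chi=\max\Big\{d\max_{j\in S}\|v_j\|^2,\ \ q'\Big\|\sum_{j\in S}v_jv_j^\top\Big\|\Big\}.$$
The first entry has expectation $O(d\log(2d))$, because $c'\le d^2$. By the singular value bound in Appendix B, the second has expectation $O(q'(1+c'/k))=O(d)$. Therefore
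$$\Gamma:=144\,\mathbb E\|\Phi\|^2=O(d\log^2(2d)).$$
The event $\mathcal E=\{\|\Phi\|^2\le\Gamma\}$ is determined by $\mathcal H$ and fails with probability at most $1/144$.

**Step 2: accuracy forces correlation.** By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{\mathcal E}\,\hat y_ry_r^*]\ge1-\tfrac14-\|\mathrm{err}_r\|_{L^2}.$$
The sum of the right side over $r$ is at least $N(\frac34-\sqrt R)\ge N/2$. So Lemma C.1 gives
$$\sum_i\sum_r\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{err}_r\,s_{ir}]\ge Nd/4.$$

Privacy says nothing about the terms with $i=j(r)$, so we bound them directly. For these terms $\mathbb Es_{ir}^2\le3md/\sigma^2$. Their total is thus at most $N\sqrt{3Rmd}/\sigma\le Nd/16$, using $m\le d$ and $R\le\sigma^2/768$. Hence
$$\sum_i\mathbb EZ_i\ge\frac{3Nd}{16},\qquad\text{where }Z_i=\mathbf 1_{\mathcal E}\sum_{r:\,j(r)\ne i}\mathrm{err}_r\,s_{ir}.\tag{9}$$

**Step 3: privacy limits correlation.** Rerun the algorithm with user $i$'s input replaced by a fresh input, drawn from the model with the same $U$ and a fresh head. Let $\mathrm{err}'_r$ be the resulting errors for $j(r)\ne i$. They have the same distribution as the original errors. Define $Z_i'$ by substituting them into $Z_i$, keeping the original $\mathcal E$ and $s_{ir}$.

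Condition on $U$, the heads, and both collections of inputs. Then $Z_i$ and $Z_i'$ are the same function of the outputs of $S\setminus\{i\}$, computed on neighboring inputs. So they are $(\varepsilon,\delta)$-indistinguishable, and this remains true after removing the conditioning.

We can write
$$Z_i'=\mathbf 1_{\mathcal E}\,g_i^\top\Pi^\perp Yv_i,\qquad Y=\sum_{r:\,j(r)\ne i}\mathrm{err}'_r\,x_rv_{j(r)}^\top.$$
The vector $g_i$ is centered and independent of everything else in this expression, so $\mathbb EZ_i'=0$.

Let $\mathcal E_i\supseteq\mathcal E$ be the event that $\Phi$, with any rows of user $i$ deleted, has squared norm at most $\Gamma$. On $\mathcal E_i$ we have $\|Y\|_F^2\le\Gamma\sum_{j(r)\ne i}(\mathrm{err}'_r)^2$. The triple $(Y,\mathcal E_i,U)$ is independent of $(g_i,v_i)$. Hence
$$\mathbb E(Z_i')^2\le\frac m{\sigma^2k}\,\mathbb E\big[\mathbf 1_{\mathcal E_i}\|Y\|_F^2\big]\le\frac{m\Gamma NR}{\sigma^2k}.$$

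Both $|Z_i|$ and $|Z_i'|$ are at most $\sum_{j(r)\ne i}2\|x_r\|\|v_{j(r)}\||s_{ir}|$. Since $\mathbb E\|x_r\|^4\le3d^2$ and $\mathbb E\|v_j\|^4\le3$, this sum has $L^2$ norm at most $\Lambda=6Nd\sqrt m/\sigma$.

**Step 4: combining the bounds.** The assumption on $\delta$ gives $4n\sqrt\delta\,\Lambda\le Nd/16$. Applying Lemma C.2 to each term of (9) yields
$$\frac{Nd}8\le2n\varepsilon\sqrt{\frac{m\Gamma NR}{\sigma^2k}}.$$
Therefore
$$R\ \ge\ \frac{\sigma^2kNd^2}{256\,mn^2\varepsilon^2\,\Gamma}\ \gtrsim\ \frac{\sigma^2\,dk\,Q}{mn^2\varepsilon^2\log^2(2d)}.$$
Taking the largest of the three lower bounds proves the theorem. ∎
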